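\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\MDI}{\mathrm{MDI}}
\newcommand{\decrease}{\Delta_{\mathcal{I}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\title{A Short Permutation Proof of the MDI Bias Bounds for Random Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random Forests are often used to decide which features matter for a prediction. Their built-in score, Mean Decrease Impurity (MDI), gives credit even to features that have nothing to do with the response. Li, Wang, Basu, Kumbier and Yu \cite{Li2019} bounded this bias from above and below in terms of the minimum leaf size. We give a short, self-contained proof of both bounds. It rests on one symmetry: the values of a noisy feature can be shuffled inside a node without disturbing any earlier split. The argument also strengthens the theorem. The tree depth drops out of the upper bound, and the lower bound extends to small leaves.
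\end{abstract}

\section{Introduction}

Scientists who fit a Random Forest (RF) \cite{Breiman2001} often want a list of influential features as much as they want predictions. A common way to get one is Mean Decrease Impurity (MDI) \cite{Breiman1984}, which credits each feature with the training error removed by its splits. Because the splits are chosen and scored on the same data, noisy features collect credit too \cite{Strobl2007}.

How much can they collect? The main theorem of Li et al.\ \cite{Li2019} considers $n$ samples, $p$ features, and all trees with at least $m_n$ samples per leaf. It shows that the largest total MDI of the noisy features has expectation $O(d_n\log(np)/m_n)$ when the depth is at most $d_n$, and that it can be of order at least $(\log p)/m_n$. Their proof treats a node as a hyper-rectangle. For the upper bound, the faces of the rectangle pass through sample points, and these points need separate estimates. For the lower bound, the number of samples in each cell is random, and these counts must be controlled before a Gaussian comparison inequality applies.

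In this paper, we specify a split by \emph{how many} samples it sends to the left. Node sizes are then deterministic, there are no boundary points, and a split on a noisy feature is exactly a uniformly random division of its node. Each bound then takes about a page or less, using only Jensen's inequality, the bound $\cosh x\le e^{x^2/2}$ and elementary Gaussian integrals. The upper bound that comes out is $O(\log(np)/m_n)$ at every depth.

\subsection{Related works}

The closest work is \cite{Li2019}, from which we take the problem and the design of the tree in the lower bound: one feature cuts the data into small blocks, and the other features compete to split each block. We know of no other proof of that theorem. Our remaining ingredients also have precedents.
\begin{itemize}
\item The splits of a tree define orthonormal Haar-type vectors \cite{Donoho1997,Klusowski2024}. Agarwal et al.\ \cite{Agarwal2023} use them to write MDI as an $R^2$ value and to find its bias for a fixed tree.
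\item Cutting at order statistics is the classical method of statistically equivalent blocks \cite[Chapter 21]{Devroye1996}. Permutations within a node are the basis of conditional inference trees \cite{Hothorn2006}.
\item Lemma \ref{lem:swap} is a version of Hoeffding's bound for sampling without replacement \cite{Hoeffding1963}. We prove it by random swaps, as in \cite{Vapnik1971}. Passing from linear to quadratic exponential moments by a Gaussian average is standard \cite[Chapter 2]{Wainwright2019}.
\item Breaking a sum into groups and matching the sign in every group is a known way to prove regret lower bounds in online learning \cite{BenDavid2009}.
\end{itemize}

Wager and Walther \cite{Wager2015} prove concentration of leaf averages uniformly over leaves. In their Section 2.4 they point out that bounds on the risk of a whole tree can be smaller than bounds on its worst leaf. The same distinction explains why depth is absent here.

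Among other studies of MDI, Louppe et al.\ \cite{Louppe2013}, Scornet \cite{Scornet2020} and Soonaye et al.\ \cite{Soonaye2026} analyze its population version. Recent asymptotic results describe its preference for continuous features \cite{LiMelikechi2026} and for uncorrelated features \cite{Durst2026}.

\subsection{Organization}

Section \ref{sec:bias} sets up the model, states the theorem and outlines the argument. Section \ref{sec:discussion} compares it with the original proof and lists some open questions. Complete proofs are in the Appendix.

\section{Bounding the feature selection bias of MDI}\label{sec:bias}

We first express the MDI of a tree as a sum of squares. We then state our bounds and check that they contain those of \cite{Li2019}.

\subsection{Background and notations}

We observe i.i.d.\ copies $(\bx_i,y_i)$, $i\in[n]=\{1,\dots,n\}$, of $(X_1,\dots,X_p,Y)$, and write $\bx_i=(x_{i1},\dots,x_{ip})$ and $\by=(y_1,\dots,y_n)$. Features independent of $Y$ are called \emph{noisy}. The others are \emph{relevant}, and their indices form the set $S$.

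Each inner node $t$ of a decision tree $T$ divides its samples by comparing a feature $X_{v(t)}$ with a threshold. Let $N_n(t)$ be the number of samples in $t$ and $\mu_n(t)$ their mean response. The impurity of $t$ is $N_n(t)^{-1}\sum_{\bx_i\in t}(y_i-\mu_n(t))^2$. Subtracting the size-weighted average impurity of the two children gives the impurity decrease $\decrease(t)$. We call $N_n(t)\decrease(t)$ the \emph{gain} of the split. The importance of feature $k$, and the total importance of the noisy features, are
\[
\MDI(k,T)=\frac1n\sum_{t:\,v(t)=k}N_n(t)\decrease(t),
\qquad
G_0(T)=\sum_{k\notin S}\MDI(k,T).
\]

For disjoint sets $A,B\subset[n]$ of sizes $a,b\ge1$, define
\[
h(A,B)=\sqrt{\frac{ab}{a+b}}\left(\frac{\mathbf 1_A}{a}-\frac{\mathbf 1_B}{b}\right)\in\R^n .
\]
This is a unit vector whose entries sum to zero. The following identity is well known.

\begin{fact}\label{fact:gain}
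If the children of $t$ hold the samples $A$ and $B$, then
\[
N_n(t)\decrease(t)=\langle h(A,B),\by\rangle^2
=\frac{a+b}{ab}\Big(\sum_{i\in A}(y_i-\mu_n(t))\Big)^2 .
\]
\end{fact}

Indeed, let $\delta=\bar y_A-\bar y_B$ be the difference of the two child means. Then $\bar y_A-\mu_n(t)=b\delta/(a+b)$ and $\bar y_B-\mu_n(t)=-a\delta/(a+b)$. The gain is $a(\bar y_A-\mu_n(t))^2+b(\bar y_B-\mu_n(t))^2$, so all three expressions equal $ab\delta^2/(a+b)$.

\subsection{Finite sample bounds for trees of any depth}

We work in the model of \cite{Li2019}. The responses are
\[
y_i=\phi(\bx_{i,S})+\epsilon_i ,
\]
where the $\epsilon_i$ are i.i.d.\ $\mathcal N(0,\sigma^2)$ with $\sigma>0$, independent of the features. There are two assumptions.

\medskip
(A1) Every feature is uniform on $[0,1]$. The noisy features $X_k$, $k\notin S$, and the vector $X_S$ are independent.

(A2) $|\phi|\le M$ everywhere.
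\medskip

The relevant features may depend on each other in any way. For an integer $1\le m_n\le n$, let $\cT_n(m_n)$ be the set of all trees with at least $m_n$ samples in each leaf. Let $\cT_n(m_n,d_n)$ consist of those with depth at most $d_n$.

\begin{theorem}\label{thm:main}
Under (A1) and (A2),
\begin{equation}\label{eq:upper}
\E\sup_{T\in\cT_n(m_n)}G_0(T)\le 4(4M^2+\sigma^2)\,\frac{\log(2np)}{m_n}.
\end{equation}
If moreover $\phi=0$ and $n\ge 2m_n$, then
\begin{equation}\label{eq:lower}
\E\sup_{T\in\cT_n(m_n)}G_0(T)\ge\frac{\sigma^2}{64\pi}\min\Big\{1,\frac{\log p}{m_n}\Big\}.
\end{equation}
\end{theorem}

This contains Theorem 1 of \cite{Li2019}, with $C=\max\{8(4M^2+\sigma^2),\,64\pi/\sigma^2\}$. If $n=1$ or $d_n=0$, no split is possible and $G_0=0$. Otherwise $\log(2np)\le2d_n\log(np)$. In either case,
\[
\E\sup_{T\in\cT_n(m_n,d_n)}G_0(T)\le C\,\frac{d_n\log(np)}{m_n}.
\]
Under their hypothesis $m_n\ge36\log p+18\log n$, the right side of \eqref{eq:lower} is at least $(\log p)/(Cm_n)$, which is their lower bound. The condition $n\ge2m_n$ is implicit in \cite{Li2019}. It is necessary, since without it the root cannot be split.

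\medskip
\textit{Proof Sketch.}
A tree has fewer than $n/m_n$ splits, and each is described by a feature and a rank. Fix such a description before seeing the data. By shuffling, each noisy split is uniformly random given the earlier ones, so it contributes only a constant factor to an exponential moment of $nG_0$. There are at most $np$ choices per split, and summing over descriptions gives \eqref{eq:upper}.

For \eqref{eq:lower}, take a block of between $2m_n$ and $4m_n$ samples. For each feature, compare the responses of its $m_n$ lowest and $m_n$ highest samples, and break the difference into $r\approx\log_2p$ pieces. By shuffling, the pieces have independent fair signs. With constant probability all $r$ signs agree for some feature, and this gives an expected gain of order $\sigma^2r$ in each block. \qed

\medskip
When $p\ge n^{c}$ for a fixed $c>0$ and $\log p\le m_n\le n/2$, the two bounds agree up to a constant factor. In this range the worst-case bias is therefore of order exactly $(\log p)/m_n$.

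\section{Discussion and future directions}\label{sec:discussion}

Both bounds on the bias of MDI follow from the exchangeability of a noisy feature within a node, once splits are described by ranks.

\emph{Comparison to the original proof.}
The upper bound in \cite{Li2019} starts from a tail bound for a fixed rectangle. To transfer it to data-dependent rectangles, the proof conditions on the samples that define the faces and controls their effect with $\chi^2$ and Gaussian tail estimates. Lemma \ref{lem:shuffle} below replaces this transfer by an exact symmetry. The lower bound in \cite{Li2019} uses Chernoff bounds for the cell counts and for the overlaps of all pairs of candidate splits, then a covariance estimate, and finally the Sudakov--Fernique inequality. We replace these steps by the probability that $r$ fair coins agree. No step of our proof requires $n$ to be large.

\emph{Future directions.}
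It would be interesting to close the logarithmic gap that remains when $p$ is much smaller than any power of $n$. Shuffling also relies on (A1), so noisy features that are correlated with relevant ones will need another idea.

\section*{Appendix: Proofs}

Write $m=m_n$, $K=4M^2+\sigma^2$ and $\bu=(\phi(\bx_{i,S}))_{i\in[n]}$. By (A1), almost surely no feature takes the same value on two samples. We describe trees by ranks, prove two lemmas, and then treat the two bounds in turn.

Place the samples in a row, which at first forms a single segment. An \emph{instruction} $(k,c)\in[p]\times[n-1]$ takes the segment containing positions $c$ and $c+1$, sorts it in increasing order of $X_k$, and cuts it between these two positions. A \emph{plan} is a deterministic list of instructions $(k_1,c_1),\dots,(k_\ell,c_\ell)$ with distinct $c_j$. The splits of any tree with nonempty leaves are reproduced by some plan: take one instruction per inner node, listing parents before children.

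For a fixed plan, let $A_j$ and $B_j$ be the sets of samples in the left and right segments created at step $j$. These sets are random, but their sizes are not. By construction,
\begin{equation}\label{eq:nested}
\text{for $s<j$, each of $A_s$ and $B_s$ either contains $A_j\cup B_j$ or is disjoint from it.}
\end{equation}

\begin{lemma}\label{lem:shuffle}
Fix a plan and a step $j$ with $k_j\notin S$. Given $\bu$ and $(A_s,B_s)_{s<j}$, the pair $(A_j,B_j)$ is a uniformly random division of its segment into sets of the prescribed sizes.
\end{lemma}

\begin{proof}
Fix a possible outcome $(A_s,B_s)_{s<j}$ of the earlier steps. It determines the set $I=A_j\cup B_j$, and it occurs exactly when
\[
\max_{i\in A_s}x_{ik_s}<\min_{i\in B_s}x_{ik_s}\qquad\text{for all }s<j .
\]
Now rearrange the entries $x_{ik_j}$, $i\in I$, by a fixed permutation of $I$. This leaves $\bu$ unchanged, and it preserves the law of the data by (A1). By \eqref{eq:nested}, it changes none of the maxima and minima above. On the event in question, it replaces $A_j$ by its image under the permutation. The conditional law of $A_j$ is thus invariant under all permutations of $I$, so it is uniform.
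\end{proof}

\begin{lemma}\label{lem:swap}
Let $(A,B)$ be a uniformly random division of a fixed set $I\subset[n]$ into sets of sizes $a,b\ge1$. For every fixed $\bu\in[-M,M]^n$ and $\lambda\in\R$,
\[
\E\,e^{\lambda\langle h(A,B),\bu\rangle}\le e^{2M^2\lambda^2}.
\]
\end{lemma}

\begin{proof}
By symmetry we may assume $a\le b$. Let $i_1,\dots,i_{a+b}$ be a uniformly random ordering of $I$, take $A=\{i_1,\dots,i_a\}$, and put
\[
W=\frac1a\sum_{s=1}^a(u_{i_s}-u_{i_{a+s}}),\qquad \theta=\lambda\sqrt{\frac{ab}{a+b}} .
\]
Given $A$, each $i_{a+s}$ is uniform on $B$, so $\E[\theta W\mid A]=\lambda\langle h(A,B),\bu\rangle$. Given instead the unordered pairs $\{i_s,i_{a+s}\}$, the $a$ terms of $W$ are independent and symmetric, with fixed absolute values at most $2M/a$. By Jensen's inequality and $\theta^2\le a\lambda^2$,
\[
\E\,e^{\lambda\langle h(A,B),\bu\rangle}\le\E\,e^{\theta W}\le\cosh(2M\theta/a)^a\le e^{2M^2\theta^2/a}\le e^{2M^2\lambda^2}.\qedhere
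\]
\end{proof}

\medskip
\noindent\textbf{Proof of the upper bound in Theorem \ref{thm:main}}
\medskip

Fix a plan $\tau$ of length $\ell$. Put $h_j=h(A_j,B_j)$, $J=\{j:k_j\notin S\}$ and
\[
Q_\tau=\sum_{j\in J}\langle h_j,\by\rangle^2 .
\]
By Fact \ref{fact:gain}, $Q_\tau=nG_0(T)$ whenever $\tau$ reproduces $T$. The $h_j$ are orthonormal, because $h_j$ sums to zero and, by \eqref{eq:nested}, every earlier $h_s$ is constant on its support. Hence, given the features, the variables $\langle h_j,\by-\bu\rangle$ are i.i.d.\ $\mathcal N(0,\sigma^2)$. For any real numbers $\lambda_j$ we get
\[
\E\exp\Big(\sum_{j\in J}\lambda_j\langle h_j,\by\rangle\Big)
=\exp\Big(\frac{\sigma^2}2\sum_{j\in J}\lambda_j^2\Big)\,
\E\exp\Big(\sum_{j\in J}\lambda_j\langle h_j,\bu\rangle\Big)
\le\exp\Big(\frac K2\sum_{j\in J}\lambda_j^2\Big).
\]
For the inequality, remove the indices $j\in J$ from last to first, each time conditioning on $\bu$ and the earlier steps and applying Lemmas \ref{lem:shuffle} and \ref{lem:swap}.

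Next, average both sides over independent $\lambda_j\sim\mathcal N(0,1/(2K))$. Since $\E\,e^{\lambda_jz}=e^{z^2/(4K)}$ for $z\in\R$ and $\E\,e^{K\lambda_j^2/2}=\sqrt2$, this gives
\[
\E\,e^{Q_\tau/(4K)}\le2^{\ell/2}.
\]
A tree in $\cT_n(m)$ has at most $L=\lfloor n/m\rfloor$ leaves, so it is reproduced by a plan of length less than $L$. There are at most $((n-1)p)^\ell$ plans of length $\ell$. By Jensen's inequality,
\[
\exp\Big(\frac n{4K}\,\E\sup_{T\in\cT_n(m)}G_0(T)\Big)
\le\sum_{\tau\text{ of length}<L}\E\,e^{Q_\tau/(4K)}
\le\sum_{\ell<L}\big(\sqrt2(n-1)p\big)^\ell
\le(2np)^{n/m},
\]
where the last step uses $\sum_{\ell<L}x^\ell\le(1+x)^L$ for $x\ge0$. Taking logarithms proves \eqref{eq:upper}. \qed

\bigskip
\noindent\textbf{Proof of the lower bound in Theorem \ref{thm:main}}
\medskip

Since $\phi=0$, every feature is noisy and $y_i=\epsilon_i$. The case $p=1$ is trivial, so let $p\ge2$ and $r=\min\{m,\lfloor\log_2p\rfloor\}\ge1$.

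Split repeatedly on $X_1$ to form $\lfloor n/(2m)\rfloor\ge n/(4m)$ blocks. Each has $2m$ samples, except that the last also takes the remainder. Then split every block once more, with the largest gain among all splits that leave at least $m$ samples on each side. The resulting tree $T$ lies in $\cT_n(m)$.

Condition on the values of $X_1$, and fix a block. Let $N\in[2m,4m)$ be its size and $\Gamma$ the gain of its split. For $2\le k\le p$, let $w_{k,1},\dots,w_{k,N}$ be its responses in increasing order of $X_k$. These $p-1$ orderings are uniform, and independent of each other and of the responses. Put
\[
D_k=\sum_{i=1}^m(w_{k,i}-w_{k,N+1-i}).
\]
Centering the responses at the block mean does not change $D_k$. So either the first $m$ or the last $m$ centered responses have a sum of absolute value at least $|D_k|/2$. Splitting off those $m$ samples is allowed, and $m(N-m)\le N^2/4$. Fact \ref{fact:gain} therefore gives
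\begin{equation}\label{eq:blockgain}
\Gamma\ge\frac{N}{m(N-m)}\max_k\frac{D_k^2}{4}\ge\frac1{4m}\max_kD_k^2 .
\end{equation}

Partition $[m]$ into $r$ groups $P_1,\dots,P_r$, each of size at least $\lfloor m/r\rfloor\ge m/(2r)$. Then $D_k=\sum_{s=1}^rD_{ks}$, where
\[
D_{ks}=\sum_{i\in P_s}(w_{k,i}-w_{k,N+1-i})\sim\mathcal N(0,2\sigma^2|P_s|),
\qquad
\E|D_{ks}|\ge\sigma\sqrt{\frac{2m}{\pi r}} .
\]
In the $k$th ordering, exchange positions $i$ and $N+1-i$ for all $i\in P_s$. This preserves the joint law of the orderings and the responses. It negates $D_{ks}$ and leaves every other entry of the array $(D_{ks})$ unchanged. Hence the signs of the entries are independent fair coins, independent of the array of absolute values.

Let $F$ be the event that, for some $k$, the entries $D_{k1},\dots,D_{kr}$ all have the same sign. Since $p-1\ge2^{r-1}$,
\[
\PP(F)=1-(1-2^{1-r})^{p-1}\ge1-e^{-1}\ge\tfrac12 .
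\]
For such a $k$ we have $|D_k|=\sum_s|D_{ks}|$. Conditioning on the signs, which does not affect the absolute values, we obtain
\[
\E\max_k|D_k|\ge\PP(F)\cdot r\,\sigma\sqrt{\frac{2m}{\pi r}}\ge\sigma\sqrt{\frac{mr}{2\pi}} .
\]
By \eqref{eq:blockgain} and Jensen's inequality, $\E\,\Gamma\ge\sigma^2r/(8\pi)$. Summing over the blocks and using $r\ge\frac12\min\{m,\log p\}$, we conclude that
\[
\E\,G_0(T)\ge\frac1n\cdot\frac n{4m}\cdot\frac{\sigma^2r}{8\pi}
\ge\frac{\sigma^2}{64\pi}\min\Big\{1,\frac{\log p}m\Big\}.
\]
This proves \eqref{eq:lower}. \qed

\end{document}
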